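\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ii}{\mathrm{i}}

\title{\LARGE \bf Differential Flatness of Aerial Manipulators with Rotor Inertia:\\ Sharp Joint Counts for Generic Planar Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aerial manipulators are differentially flat when the angular momentum of their rotors is neglected. This paper restores that momentum and asks how many arm joints flatness then requires. We consider parallel rotors with a full-rank allocation matrix, and a planar arm on a vehicle whose mass is symmetric about the arm's plane. For almost every choice of lengths and inertial parameters, a four-rotor vehicle is flat if and only if its arm has at least four joints. With one, two or three rotors the exact threshold is five joints, or four if the rotors can vary the pitch torque alone. Five or more rotors need no arm. The flat outputs are local, and exist on an open dense set of motions that need not contain hover. Below the threshold there is no smooth flat output, of any order, at any point. The proof shows that such an output would produce an algebraic curve of zero-momentum shape changes, and that a generic arm has no such curve.
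\end{abstract}

\section{INTRODUCTION}

An aerial manipulator is steered by changing the speeds of its rotors. Rotors have inertia, so each change of speed exerts a reaction torque on the base, and each rotation of the base meets a gyroscopic torque. Flatness-based planners usually omit both effects.

Wei, H{\aa}rderup and Burdick \cite{source} proved that a multi-rotor with an arbitrary $k$-link arm is differentially flat. Their flat outputs are the linear momentum, the yaw angle and the joint angles. They justify a dynamic extension of the thrust by a DC motor model, in which the current accelerates a rotor. The rotor's momentum, however, does not enter their connection. We ask whether the vehicle is still flat when it does.

This paper shows that the answer depends on the number of joints. A quadrotor with a generic planar arm of at most three joints is flat nowhere. A fourth joint restores flatness, with different flat outputs. The arm achieves this by reshaping the inertia tensor of the vehicle. It can also shift the center of mass (CoM), and so replace failed rotors: a generic planar arm with five joints makes even a single-rotor vehicle flat, while four joints do not. In these statements flatness is local and holds at generic motions.

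Earlier flatness results treat the thrust and the body torques as free inputs. This is so for quadrotors \cite{mellinger,faessler}, for protocentric aerial manipulators \cite{yuksel}, and for general ones \cite{source,welde21,welde23}. Rotor inertia and a planar two-link arm are both modeled in \cite{wei}, which studies controllability. Flight after rotor failure has been achieved by spinning \cite{mueller} and by shifting the CoM \cite{lee}, and space robots have been made flat by adding momentum wheels \cite{agrawal}. We know of no earlier result that determines how many joints make a vehicle with rotor inertia flat.

The lower bound is the harder half. No bound on the order of a flat output is available, and no general test for flatness is known \cite{hartl}. The standard obstruction is the ruled manifold criterion of Rouchon and Sluis \cite{rouchon,sluis}, which says nothing about a system that is ruled \cite{pomet}. Our system is ruled as soon as it has one joint, because it is affine in the joint rates. We start, as that criterion does, by varying the highest derivative of a flat output. We then prove that the arm traces an \emph{algebraic} curve under this variation, even when the equations determine its shape only through a differential equation. A residue argument excludes such curves.

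Section \ref{sec:sys} describes the vehicles, and Section \ref{sec:pre} derives two general consequences of flatness. Section \ref{sec:dyn} splits the reduced dynamics and establishes the properties of generic arms. Section \ref{sec:flat} states and proves the main theorem.

\section{System Description}\label{sec:sys}

\noindent\textbf{Definition:} An \textbf{Aerial Manipulator (AM)} with rotor inertia has the following parts.
\begin{itemize}
\item A rigid base (body $0$) carries a serial chain of $k\ge0$ rigid links with actuated revolute joints $\eta\in(\mathbb{S}^1)^k$.
\item The base carries $N\ge1$ identical axisymmetric rotors with axes along the body vector $e_3$. Rotor $j$ has horizontal position $(r_{j1},r_{j2})$, spin direction $\epsilon_j=\pm1$, relative speed $\Omega_j>0$ and axial inertia $J_r>0$.
\item Rotor $j$ produces a thrust $f_j=c_T\Omega_j^2$ and a drag torque $-\epsilon_j\kappa f_je_3$, where $c_T,\kappa>0$.
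\end{itemize}
The total thrust $T$, the aerodynamic torque $\tau$ and the relative rotor momentum $h$ are given by
\begin{equation}\label{eq:rotors}
(T,\tau_1,\tau_2,\tau_3)^T=Af,\qquad h=J_r\sum_j\epsilon_j\Omega_j ,
\end{equation}
where column $j$ of $A$ is $(1,r_{j2},-r_{j1},-\epsilon_j\kappa)^T$. We assume throughout that
\[
\rank A=\min(N,4).
\]
This covers a standard quadrotor and every nonempty subset of its rotors. The mass and the locked inertia of the rotors, working or not, are counted in the base.

The AM is \textbf{planar} if all joint axes are parallel to $e_2$, and if every body, including the base, has its CoM in the body plane $e_2^\perp$ and has $e_2$ as a principal axis. A planar AM still flies in three dimensions, and its rotors may lie off the plane. Its \textbf{design} is the real vector listing, for each body $j$,
\begin{itemize}
\item the mass $m_j$ and the coordinates of its CoM and joints,
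\item the moment of inertia $I_j$ about $e_2$,
\item the $2\times2$ block of its inertia tensor on $e_2^\perp$.
\end{itemize}
The rotor data are arbitrary and are held fixed.

\section{Differential Flatness Preliminary}\label{sec:pre}

We use the Lie--B\"acklund framework \cite{fliess}. A \emph{point} of a control system consists of a state, an input and all derivatives of the input. Each function depends on finitely many of these coordinates, and $D$ is the total time derivative.

\begin{definition}
A system is \emph{flat} at a point if there is a tuple $y$ of smooth functions such that $(y,Dy,D^2y,\dots)$ are smooth local coordinates near that point. We call them flat coordinates.
\end{definition}

The points of flatness form an open set. Fix such a point of an analytic system. Let $\F$ be the fraction field of the ring of complex formal power series at this point, each in finitely many coordinates. Taylor expansion of the coordinate change shows that the system coordinates and the flat coordinates define the same field. Analytic functions embed in $\F$, and $D$ is a derivation of $\F$. A \emph{vector field} is a derivation $\sum_iX_i\,\partial/\partial x_i$ with $X_i\in\F$, where the sum may be infinite. By the chain rule, this notion does not depend on the coordinates $x$.

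Fix a component $y_1$ of $y$. Put $\partial_l=\partial/\partial y_1^{(l)}$ and $\partial_{-1}=0$, so that $[\partial_l,D]=\partial_{l-1}$. The \emph{order} of $g\in\F$ is the largest $l$ with $\partial_lg\ne0$, or $-\infty$ if there is none. The commutation rule shows that $D$ raises each finite order by exactly one.

Given $r\ge0$, put $s=y_1^{(r)}$ and
\begin{equation}\label{eq:K}
\begin{aligned}
F&=\{g\in\F:\partial_rg=0\},\\
K&=\{g\in\F: g\text{ is algebraic over }F(s)\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:K}
If $g\in F$, then $\partial_r^2Dg=0$. The field $K$ contains the flat coordinates. It is stable under $D$ and under all partial derivatives in the flat coordinates.
\end{lemma}
\begin{proof}
Every flat coordinate other than $s$ lies in $F$. The partial derivatives commute with $\partial_r$, so they preserve $F$ and $F(s)$. For $g\in F$ we have $\partial_rDg=\partial_{r-1}g\in F$, and hence $Dg\in F+Fs$. Also $Ds\in F$, so $D$ preserves $F(s)$. Differentiating a minimal polynomial shows that a derivation preserving $F(s)$ preserves $K$.
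\end{proof}

The next lemma produces elements of $K$ that are not obtained by time differentiation.

\begin{lemma}\label{lem:bracket}
Suppose that the flat system has state $(z,u,\xi)$, with $\xi$ scalar, input $\dot u$, and equations
\begin{equation}\label{eq:ext}
\dot z=\Phi(z,u),\qquad \dot\xi=a_0+\sum_{i\ge1}a_i\dot u_i ,
\end{equation}
where $a_0,a_1,\dots$ are functions of the state. Suppose that the components of $z$ and $u$ lie in $K$. Then the fields $X_i=\partial_{u_i}+a_i\partial_\xi$ map $K$ into $K$. Moreover, there is a nonzero $V\in\F\,\partial_\xi$ such that $[X_i,X_j]=\kappa_{ij}V$ with all $\kappa_{ij}\in K$.
\end{lemma}
\begin{proof}
The vector fields that map $K$ into $K$ form a Lie algebra $\mathfrak g$ containing $D$. By Lemma \ref{lem:K}, a vector field lies in $\mathfrak g$ as soon as it maps every flat coordinate into $K$.

The functions $z,\xi,u,\dot u,\dots$ are coordinates. Choose a flat coordinate $y^*$ with $\partial_\xi y^*\ne0$. The differential of any flat coordinate is then a finite $\F$-linear combination of $dz$, $dy^*$ and the $du^{(l)}$. Written in flat coordinates, all these forms have coefficients in $K$. A linear system over $K$ that is solvable over $\F$ is solvable over $K$, so the combination can be taken over $K$. Hence $X\in\mathfrak g$ whenever $Xz$, $Xy^*$ and all $Xu^{(l)}$ lie in $K$.

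For large $l$ the function $y^*$ does not involve $u_i^{(l)}$, and so $\partial/\partial u_i^{(l)}\in\mathfrak g$. By \eqref{eq:ext}, for $l\ge2$,
\[
\Big[\frac{\partial}{\partial u_i^{(l)}},D\Big]=\frac{\partial}{\partial u_i^{(l-1)}},\qquad
\Big[\frac{\partial}{\partial\dot u_i},D\Big]=X_i .
\]
Thus $X_i\in\mathfrak g$. Each bracket $[X_i,X_j]$ is a multiple of $\partial_\xi$. Take $V=\partial_\xi/(\partial_\xi y^*)$ and $\kappa_{ij}=[X_i,X_j]y^*$.
\end{proof}

\section{System Dynamics and Generic Planar Arms}\label{sec:dyn}

\subsection{The Reduced Dynamics with Rotor Momentum}

Let $m$ be the total mass and $R$ the attitude of the base, with $\dot R=R\,\mathcal S(\omega)$ and $\mathcal S(\omega)x=\omega\times x$. In the inertial frame, let $c$ be the CoM, $p$ the linear momentum, and $L$ the angular momentum about $c$. Let $\Delta(\eta)$ be the CoM in the body frame. The momentum equations and the connection are
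\begin{align}
m\dot c&=p,\qquad \dot p=TRe_3-mge_3,\label{eq:p}\\
\dot L&=RM,\qquad M\triangleq\tau-T\,\Delta\times e_3,\label{eq:L}\\
\mu&\triangleq R^TL=\mathcal I(\eta)\omega+\mathcal B(\eta)\dot\eta+he_3 .\label{eq:conn}
\end{align}
Here $\mathcal I$ is the locked inertia about $c$, and $\mathcal B$ is the coupling matrix. The term $he_3$ is the one neglected in \cite{source}.

We regard \eqref{eq:p}--\eqref{eq:conn} as a control system with state $(c,p,L,R,\eta,\Omega)$ and inputs $(\dot\eta,\dot\Omega)$. The remaining Lagrange equations give the joint and motor torques as functions of these variables and their derivatives. The armature equations then give the voltages. Flatness is therefore the same property whether the inputs are rates, torques or voltages.

\subsection{Splitting the Dynamics of a Planar AM}\label{sec:split}

For the rest of this section the AM is planar and $N\le4$, so that $A$ is injective. The vector $e_2$ is an eigenvector of $\mathcal I$, with eigenvalue $I_y(\eta)$. Also $\mathcal B\dot\eta=\beta(\dot\eta)e_2$ for a one-form $\beta$ on the shape space, and $M=\tau+T\Delta_1e_2$. The connection splits as
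\begin{align}
J\begin{bmatrix}\omega_1\\ \omega_3\end{bmatrix}&=\begin{bmatrix}\mu_1\\ \mu_3-h\end{bmatrix},\qquad
J(\eta)=\begin{bmatrix}J_{11}&J_{13}\\ J_{13}&J_{33}\end{bmatrix},\label{eq:J}\\
I_y\omega_2+\beta(\dot\eta)&=\mu_2 .\label{eq:pitch0}
\end{align}
The normal $n=Re_2$ of the arm's plane obeys
\begin{equation}\label{eq:n}
\dot n=R(\omega_1e_3-\omega_3e_1),
\end{equation}
so its velocity does not involve the joint rates.

Near a given attitude write $R=R_0(n)\exp(\alpha_0\mathcal S(e_2))$, with $R_0$ analytic and $\alpha_0$ near $0$. Then $\omega_2=\dot\alpha_0+\gamma(\dot n)$ for a one-form $\gamma$ on the sphere. Put $\alpha_j=\alpha_0+\eta_1+\dots+\eta_j$ and $\zeta_j=e^{\ii\alpha_j}$. The state is $x=(z,\alpha,\Omega)$, where $z=(c,p,L,n)$ and $n$ is written in a local chart when coordinates are needed. Equation \eqref{eq:pitch0} becomes the \emph{pitch equation}
\begin{equation}\label{eq:pitch}
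\Theta(\dot x)=n\cdot L,\quad \Theta=\theta+I_y\gamma,\quad\theta=I_y\,d\alpha_0+\beta .
\end{equation}

Identify the arm's plane with $\C$. The CoM of body $a$, relative to $c$, is $x_a=\sum_jC_{aj}\zeta_j$. The constants $C_{aj}$ and their conjugates lie in the field $\Bbbk$ generated over $\mathbb Q(\ii)$ by the masses and the CoM and joint coordinates. The form $\theta$ is the planar angular momentum:
\begin{equation}\label{eq:theta}
\theta=\sum_{j=0}^kI_j\frac{d\zeta_j}{\ii\zeta_j}+\sum_{a=0}^k\frac{m_a}{2\ii}(\bar x_a\,dx_a-x_a\,d\bar x_a).
\end{equation}
With $\bar x_a=\sum_j\bar C_{aj}\zeta_j^{-1}$, it is an algebraic one-form on the torus $(\C^*)^{k+1}$. Both $I_y$ and $\tr J$ equal $\sum_am_a|x_a|^2$ plus a constant, so
\begin{equation}\label{eq:trace}
dI_y=dJ_{11}+dJ_{33}.
\end{equation}

Let $A'$ be $A$ without its pitch row, so that $A'f=(T,\tau_1,\tau_3)$. Let $\rho=\rank A'$, and define
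\begin{equation}\label{eq:kstar}
k^*=5-N+\rho=\begin{cases}4,&(0,0,1,0)^T\in\operatorname{range}A,\\ 5,&\text{otherwise.}\end{cases}
\end{equation}
Thus $k^*=4$ when $N=4$. Using linear coordinates on the range of $A'$, define the $\rho+4$ functions
\[
u=(\sin\alpha_0,\ A'f,\ M_2,\ \omega_1,\ \omega_3).
\]
By \eqref{eq:J}, they are rational in $(\zeta,\Omega)$, with coefficients that are analytic in $z$. Equations \eqref{eq:p}, \eqref{eq:L} and \eqref{eq:n} take the form
\begin{equation}\label{eq:base}
\dot z=\Phi(z,u).
\end{equation}
The AM consists of \eqref{eq:base} and the scalar equation \eqref{eq:pitch}.

We next compute the variations of the state that fix $z$ and $u$. They fix $R$ and $\mu$, and they satisfy $A'\delta f=0$ and $\delta\tau_2=-T\delta\Delta_1$. If $k^*=4$, these conditions determine $\delta\Omega$ from $\delta\Delta_1$, and give $\delta h=\chi\,\delta\Delta_1$ for a function $\chi(\Omega)$. If $k^*=5$, they say that $\delta\Omega=0$ and $\delta\Delta_1=0$, and we put $\chi=0$. Varying \eqref{eq:J} shows that $\delta\eta$ must also annihilate
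\begin{align*}
\lambda_1&=\omega_1\,dJ_{11}+\omega_3\,dJ_{13},\\
\lambda_2&=\omega_1\,dJ_{13}+\omega_3\,dJ_{33}+\chi\,d\Delta_1 .
\end{align*}
Let $\Lambda=(\lambda_1,\lambda_2)$ if $k^*=4$, and $\Lambda=(\lambda_1,\lambda_2,d\Delta_1)$ if $k^*=5$. This list has $k^*-2$ members. We have shown that $\delta x\mapsto\delta\eta$ is an isomorphism
\begin{equation}\label{eq:ker}
\ker(dz,du)\cong\ker\Lambda,
\end{equation}
under which $\Theta$ corresponds to $\beta$. If $\Lambda$ is linearly independent, then $u$ has rank $(k+1+N)-(k-k^*+2)=\rho+4$ at fixed $z$. In that case $(z,u)$ is part of a coordinate system on the state space.

\subsection{Properties of Generic Arms}

The covectors above depend analytically on $(\eta,\omega_1,\omega_3,\Omega)$, which are independent functions of the state. We use the following hypotheses on the design.
\begin{itemize}
\item[(H1)] The first $\min(k,k^*)$ members of the list $(\Lambda,\beta,dI_y)$ are linearly independent somewhere.
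\item[(H2)] If $k=k^*-1$, then $(\Lambda,d\sigma)$ is independent somewhere, where $\sigma=J_{13}/J_{11}$. In this case we also require $\theta\wedge d\theta\wedge d\theta\not\equiv0$ if $k=4$, and $\beta\wedge d\beta\not\equiv0$ if $k=3$.
\item[(H3)] $I_0,\dots,I_k$ are algebraically independent over $\Bbbk$.
\end{itemize}
By analyticity, the conditions in (H1) and (H2) then hold on an open dense set of states.

\begin{lemma}\label{lem:gen}
(H1) and (H2) hold outside a proper algebraic set of designs. (H3) holds outside a countable union of such sets.
\end{lemma}
\begin{proof}
If (H3) fails, the design is a zero of a nonzero polynomial over $\mathbb Q(\ii)$, and there are countably many of these.

The other conditions are vacuous for $k=0$. For $k\ge1$, each asks that a determinant, rational in the design, be nonzero. One example for each condition is enough, and it need not be physically realizable.

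Place $k+2$ unit masses at the vertices of a chain of unit segments $0,\dots,k$. Segment $0$ is the base, and all segments point along $e_1$ when $\eta=0$. Then
\begin{align*}
\tr J&=\sum_{i,j}H_{ij}\cos(\alpha_i-\alpha_j),\\
\theta&=\sum_{i,j}H_{ij}\cos(\alpha_i-\alpha_j)\,d\alpha_j,
\end{align*}
where $H_{ij}=H_{ji}=(i+1)(k+1-j)/(k+2)$ for $i\le j$.

Set $\alpha_0=0$ and use $\alpha_1,\dots,\alpha_k$ as shape coordinates. Consider the shape with $\alpha_1=\pi/2$ and all other angles zero. There $d\Delta_1$ is a nonzero multiple of $d\alpha_1$, and $d\tr J\neq0$. If $k\ge2$, the coefficient of $d\alpha_2$ in $d\tr J$ is $2H_{12}$, so these two covectors are independent.

Now add a traceless symmetric matrix to the inertia block of link $j$. At the given shape, this adds an arbitrary traceless symmetric matrix times $d\alpha_j$ to $dJ$, and leaves $\tr J$, $\Delta_1$ and $\beta$ unchanged. Changing $I_j$ adds an arbitrary multiple of $d\alpha_j$ to $\beta$, and leaves $J$ and $\Delta_1$ unchanged. Hence $d(J_{11}-J_{33})$, $dJ_{13}$ and $\beta$ can be prescribed freely at this shape. It follows that, generically, any $\min(k,5)$ of
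\begin{equation}\label{eq:five}
dJ_{11},\quad dJ_{13},\quad dJ_{33},\quad d\Delta_1,\quad\beta
\end{equation}
are linearly independent.

Take $\omega_3=0$ and let $\omega_1\to\infty$. Then $(\lambda_1,\lambda_2)/\omega_1\to(dJ_{11},dJ_{13})$, so (H1) follows from \eqref{eq:trace} and \eqref{eq:five}. Take instead $\omega_1=0$ and let $\omega_3\to\infty$. Then $(\lambda_1,\lambda_2)/\omega_3\to(dJ_{13},dJ_{33})$. Modulo $dJ_{13}$ we have $d\sigma=-J_{13}J_{11}^{-2}dJ_{11}$, and $J_{13}\not\equiv0$. This gives the independence in (H2).

For the remaining conditions, put $s_{ij}=\sin(\alpha_i-\alpha_j)$. In the example,
\[
d\theta=-2\sum_{i<j}H_{ij}s_{ij}\,d\alpha_i\wedge d\alpha_j,
\]
and changing the $I_j$ does not affect $d\theta$. For $k=3$, the form $\beta\wedge d\beta$ is affine in $I_3$, with slope $d\alpha_3\wedge d\beta$. This slope is nonzero where $s_{12}\ne0$. For $k=4$, the form $\theta\wedge d\theta\wedge d\theta$ is affine in $I_0$, with slope $d\alpha_0\wedge d\theta\wedge d\theta$. This slope is a nonzero multiple of the Pfaffian of $(H_{ij}s_{ij})_{1\le i,j\le4}$. At $\alpha_2=\alpha_3$ the Pfaffian is
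\[
(H_{12}H_{34}-H_{13}H_{24})s_{12}s_{34}=\tfrac13s_{12}s_{34}\not\equiv0.\qedhere
\]
\end{proof}

The next lemma says that no algebraic curve of zero angular momentum passes through a generic configuration. It is in the spirit of Jouanolou's work on Pfaff equations without algebraic solutions \cite{jouanolou}. We use the following compactness theorem \cite{bishop,chirka}: \emph{any sequence of algebraic curves of fixed degree in $\C\mathbb P^q$ has a subsequence that converges to an effective algebraic $1$-cycle, both as currents and in the Hausdorff metric on supports.}

\begin{lemma}\label{lem:curve}
Assume (H3). Let $\F\supset\C$ be a field with a $\C$-linear derivation $\partial$, and let $F=\ker\partial$. Let $\zeta_0,\dots,\zeta_k\in\F$ be algebraically independent over $\C$, with $F(\zeta)$ of transcendence degree at most one over $F$. If $\theta(\partial\zeta)=0$, then $\partial\zeta=0$.
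\end{lemma}
\begin{proof}
Suppose $\partial\zeta\ne0$. Elements algebraic over $F$ are killed by $\partial$, so the transcendence degree is one. Thus $\zeta$ is the generic point of an algebraic curve $\Gamma$ over $F$ in the torus. The vector $\partial\zeta$ spans its tangent line, so $\theta$ vanishes on $\Gamma$. The curve is defined over a subfield $F_1\subset F$ that is finitely generated over $\Bbbk(I)$, where $I=(I_0,\dots,I_k)$.

The tuple $(I,\zeta)$ is algebraically independent over the countable field $\Bbbk$. Complex tuples with this property are dense in $\C^{2k+2}$. Each is the image of $(I,\zeta)$ under some $\Bbbk$-embedding $F_1(\zeta)\to\C$. Fix real numbers $\ell_0,\dots,\ell_k$ that are linearly independent over $\mathbb Q$, and choose such tuples $(I^\nu,\zeta^\nu)$, $\nu\in\mathbb N$, with
\[
I^\nu/\nu\to\ell,\qquad \zeta^\nu\to(1,\dots,1).
\]
The embeddings turn $\Gamma$ into complex curves $\Gamma_\nu\ni\zeta^\nu$, all of the same degree. Let $\theta_\nu$ be the form \eqref{eq:theta} with $I$ replaced by $I^\nu$, divided by $\nu$. It vanishes on $\Gamma_\nu$. Locally uniformly on the torus,
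\[
\theta_\nu\to\theta_\infty=\sum_j\ell_j\frac{d\zeta_j}{\ii\zeta_j}.
\]

Pass to a subsequence along which the projective closures of the $\Gamma_\nu$ converge. The limit has an irreducible component $\Gamma_\infty$ through $(1,\dots,1)$. For smooth $\varphi\ge0$ with compact support in the torus, we have $\int_{\Gamma_\nu}\varphi\,\ii\,\theta_\nu\wedge\bar\theta_\nu=0$. The areas of the $\Gamma_\nu$ are bounded, so this identity passes to the limit cycle. The integrand is nonnegative on each component, and hence $\theta_\infty$ vanishes on $\Gamma_\infty$.

Taking residues at any point of the normalization of $\Gamma_\infty$ gives $\sum_j\ell_j\operatorname{ord}\zeta_j=0$. By the choice of $\ell$, no $\zeta_j$ has a zero or a pole on this compact Riemann surface. So every $\zeta_j$ is constant on the curve $\Gamma_\infty$, which is impossible.
\end{proof}

\section{Differential Flatness}\label{sec:flat}

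\subsection{Main Theorem and Proof}

\begin{theorem}\label{thm:main}
Consider an AM with $J_r>0$ and $\rank A=\min(N,4)$.
\begin{itemize}
\item[(a)] If $N\ge5$, it is flat on an open dense set of points, for every arm.
\end{itemize}
Now let the AM be planar with $N\le4$, and let $k^*\in\{4,5\}$ be given by \eqref{eq:kstar}.
\begin{itemize}
\item[(b)] If $k\ge k^*$ and (H1) holds, it is flat on an open dense set of points.
\item[(c)] If $k<k^*$ and (H1)--(H3) hold, it is flat at no point.
\end{itemize}
In particular, for Lebesgue-almost every design, a planar AM with $N\le4$ is flat somewhere if and only if $k\ge k^*$.
\end{theorem}

The last sentence follows from (b), (c) and Lemma \ref{lem:gen}. Below, $b=Re_3$ is the thrust direction and $\psi$ is a local angle of rotation about $b$. As in \cite{mellinger,source}, equation \eqref{eq:p} determines $T>0$ and $b$ from $\ddot c$, and $(b,\psi)$ determines $R$.

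\begin{proof}[Proof of (a)]
In the variables $f$, the gradient of $h$ is proportional to $(\epsilon_j/\Omega_j)_j$. This vector ranges over an orthant of $\R^N$, so generically it lies outside the four-dimensional row space of $A$. We can then select $N-5$ rotor speeds $\Omega'$ such that $\Omega\mapsto(Af,h,\Omega')$ is a local diffeomorphism.

Prescribe $y=(c,\psi,\eta,h,\Omega')$ freely. Then \eqref{eq:p} gives $p$, $T$ and $R$, equation \eqref{eq:conn} gives $L$, and \eqref{eq:L} gives $\tau$. The local diffeomorphism gives $\Omega$. All equations of motion hold, so $y$ is a flat output.
\end{proof}

\begin{proof}[Proof of (b)]
We first solve the pitch equation without integrating along the trajectory. The device is the one used for systems with one state more than inputs \cite{charlet,kaminski}.

By (H1) and \eqref{eq:ker}, near a generic state there is an analytic vector field $W$ with
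\[
Wz=0,\quad Wu=0,\quad\Theta(W)=0,\quad WI_y=1 .
\]
We choose it so that its components depend only on $(\eta,\omega_1,\omega_3,\Omega)$. Complete $(z,u)$ by $k-k^*+1$ further first integrals $v$ of $W$, and put $w=I_y$. Then $(z,u,v,w)$ are coordinates with $W=\partial_w$, and $\Theta$ has no $dw$ term. After substituting \eqref{eq:base}, the pitch equation reads
\begin{equation}\label{eq:E}
E(z,u,v,w,\dot u,\dot v)\triangleq\Theta(\dot x)-n\cdot L=0,
\end{equation}
and $\partial_wE=d\Theta(W,\dot x)$.

We claim that $\partial_wE\ne0$ at generic points of the system. The rigid pitch rotation $Z=\sum_j\partial/\partial\alpha_j$ preserves $\Theta$, and $\Theta(Z)=I_y$. Cartan's formula gives $d\Theta(W,Z)=WI_y=1$. Replace $L$ by $L+\varepsilon I_yn$, keeping the other states and the inputs. This leaves $\omega_1$, $\omega_3$ and the components of $W$ and $d\Theta$ unchanged, and adds $\varepsilon Z$ to $\dot x$. It therefore adds $\varepsilon$ to $\partial_wE$, which proves the claim.

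By the implicit function theorem, \eqref{eq:E} determines $w$ from any nearby solution $(z,u)$ of \eqref{eq:base} and any nearby curve $v$. It remains to find a flat output of \eqref{eq:base} with $u$ as a free input. Adjoining $v$ to it gives a flat output of the AM.

Solutions of \eqref{eq:base} correspond exactly to curves $(c,L,R)$ such that
\begin{equation}\label{eq:skeleton}
m\ddot c+mge_3=Tb,\quad (T,M_1,M_3)\in\operatorname{range}A',
\end{equation}
where $M=R^T\dot L$. The range of $A'$ contains a vector with $T\ne0$. So there are four cases, in which $a,a',a''$ denote constants.

\emph{Case 1: the range is $\R^3$.} Then $(c,L,\psi)$ is a flat output.

\emph{Case 2: the range is the plane $M_1=aT+a'M_3$.} Varying $\psi$ leaves $T$ and $M_3$ fixed, while $\partial M_1/\partial\psi=M_2$. Where $M_2\ne0$, the constraint determines $\psi$, and $(c,L)$ is a flat output.

\emph{Case 3: the range is the plane $M_3=a''T$.} Put
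\[
o_1=L\cdot b,\qquad o_2=L\cdot(b\times\dot b).
\]
The constraint is equivalent to $L\cdot\dot b=\dot o_1-a''T$. Where $\dot b\ne0$, these three equations determine $L$ from arbitrary $c,o_1,o_2$. So $(c,o_1,o_2,\psi)$ is a flat output.

\emph{Case 4: the range is the line $M_1=aT$, $M_3=a''T$.} Recover $L$ as in Case 3, and then $\psi$ as in Case 2. So $(c,o_1,o_2)$ is a flat output.

Finally, $M_2$ and $\omega_1$ are among the coordinates $u$, and $\omega_1\ne0$ implies $\dot b\ne0$. All the conditions used therefore hold on an open dense set.
\end{proof}

\begin{proof}[Proof of (c)]
Suppose that the AM is flat at some point. Since flatness is an open condition, we may assume that the conditions in (H1) and (H2) hold there. We work in the field $\F$ of Section \ref{sec:pre}. Choose a component $y_1$ of the flat output on which $(R,\eta,\Omega)$ depends. Let $r\ge0$ be the largest order of an entry of $(R,\eta,\Omega)$, and define $F$ and $K$ by \eqref{eq:K}.

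\emph{Step 1: $z$ lies in $F$ and $u$ lies in $K$.} By \eqref{eq:p} and \eqref{eq:L}, $\dot p$ and $\dot L$ have order at most $r$. So $p$, $L$ and $c$ have order less than $r$. By \eqref{eq:J} and \eqref{eq:n}, $\dot n$ has order at most $r$, so $n$ has order less than $r$. Thus $F$ contains every analytic function of $z$.

By Lemma \ref{lem:K}, $\dot z$ has entries in $K$. Since $T^2=|\dot p+mge_3|^2$, we get $T\in K$. Then $b$, $R=[\,n\times b,\ n,\ b\,]$, $R_0(n)^TR$, $R^T\dot L$ and $R^T\dot n$ have entries in $K$. These give all components of $u$.

\emph{Step 2: if $k=k^*-1$, then $\sigma\in K$.} In this case $(\Lambda,\beta)$ is a basis of covectors on the shape space. By \eqref{eq:ker}, there are coordinates $(z,u,\xi)$ with $\xi$ scalar and $\Theta(\partial_\xi)\ne0$. Solving the pitch equation for $\dot\xi$ puts the AM in the form \eqref{eq:ext}. The fields $X_i$ are a basis of $\ker\theta$ on the slices $z=\text{const}$. By Lemma \ref{lem:bracket},
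\begin{equation}\label{eq:curv}
d\theta(X_i,X_j)=-\theta([X_i,X_j])=-\kappa_{ij}\,\theta(V),
\end{equation}
with $\kappa_{ij}\in K$ and $\theta(V)\ne0$.

If $k=4$, then $\theta$ is a contact form in the variables $\alpha$. On a slice, the null space of $d\theta|_{\ker\theta}$ is therefore spanned by the fields $\partial/\partial\Omega_j$, taken at fixed $(z,\alpha)$. If $k=3$, discard the field $X_i$ that belongs to $\sin\alpha_0$. The other fields are a basis of $\ker\theta$ on the slices $(z,\alpha_0)=\text{const}$. There $\theta=\beta$ is a contact form in $\eta$, and the null space is the same.

By \eqref{eq:curv}, this null space is the kernel of a matrix over $K$. It thus has a basis of $K$-linear combinations of the $X_i$. Since $\partial h/\partial\Omega_j\ne0$, some member $Y$ of this basis has $Yh\ne0$. The field $Y$ maps $K$ into $K$, and it kills $J$ and $\mu$. Applying it to \eqref{eq:J} gives
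\begin{align*}
J_{11}Y\omega_1+J_{13}Y\omega_3&=0,\\
J_{13}Y\omega_1+J_{33}Y\omega_3&=-Yh .
\end{align*}
If $Y\omega_3$ were zero, then $Y\omega_1$ and $Yh$ would be zero too. Hence $\sigma=-Y\omega_1/Y\omega_3$, which lies in $K$ because $\omega_1,\omega_3\in K$.

\emph{Step 3: $\zeta$ lies in $K$.} Let $U=u$ if $k\le k^*-2$, and $U=(u,\sigma)$ if $k=k^*-1$. The components of $U$ are rational functions of $(\zeta,\Omega)$ with coefficients in $F$, and their values lie in $K$. By \eqref{eq:ker}, (H1) and (H2), their Jacobian in $(\zeta,\Omega)$ has full column rank. So $(\zeta,\Omega)$ is an isolated solution of algebraic equations over $K$. It is therefore algebraic over $K$, and its entries lie in $K$.

\emph{Step 4: $R$ and $\eta$ lie in $F$.} The angles $\alpha$ have order at most $r$, so $\partial_{r+1}\dot\alpha=\partial_r\alpha$. Every other quantity in the pitch equation has order at most $r$. Applying $\partial_{r+1}$ to that equation gives $\theta(\partial_r\zeta)=0$. The $\zeta_j$ are algebraically independent over $\C$, because the $\alpha_j$ are coordinates. By Step 3, $F(\zeta)$ has transcendence degree at most one over $F$. Lemma \ref{lem:curve} gives $\partial_r\zeta=0$. Together with $\partial_rn=0$, this proves the assertion.

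\emph{Step 5: the rotor speeds lie in $F$.} By Lemma \ref{lem:K}, $\partial_r^2$ kills $\dot p$, $\dot L$ and $\dot n$. By Step 4, it then kills $T$, $\tau$, $\omega_1$ and $\omega_3$. Since $A$ is injective, $\partial_r^2f=0$, and \eqref{eq:J} gives $\partial_r^2h=0$.

Put $q_j=\partial_r\Omega_j/\Omega_j$. The identity $\partial_r^2(\Omega_j^2)=0$ gives $\partial_rq_j=-2q_j^2$. By induction, $\partial_r^l\Omega_j=c_l\Omega_jq_j^l$, where $c_1=1$ and $c_{l+1}=(1-2l)c_l\ne0$. Since $J_r\ne0$, it follows that
\[
\sum_j\epsilon_j\Omega_jq_j^l=0\qquad\text{for all }l\ge2 .
\]
Suppose some $q_j$ has a nonzero value $q$. Group equal values and use the Vandermonde determinant. This gives $\sum_{j:\,q_j=q}\epsilon_j\Omega_j=0$ in $\F$, which is impossible because the $\Omega_j$ are coordinates. Hence $\partial_r\Omega=0$.

Steps 4 and 5 contradict the definition of $r$.
\end{proof}

\subsection{Results Discussion}

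\emph{The role of the joints.} For a quadrotor with four joints, the flat output is $(c,L,\psi,v)$ with $v$ scalar. The angular momentum has become part of the flat output, and the joint angles have left it. Two degrees of freedom of the arm adjust $J$ so that the prescribed momentum yields the prescribed roll and yaw rates. Two more are used by the pitch equation. If the rotors cannot set the pitch torque independently, a fifth sets it by moving the CoM. For one rotor and five joints, the flat output is $(c,\ L\cdot b,\ L\cdot(b\times\dot b),\ v)$.

\emph{Rotor failures.} Suppose that the arm's plane bisects the angle between adjacent rotors of a standard quadrotor. A pure pitch torque then involves all four rotors, so losing one, two or three of them raises the threshold to five joints. If the plane passes through two opposite rotors, the threshold stays at four exactly when both of these survive.

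\emph{Short arms.} For $k=0$ and $N\le4$, neither symmetry nor genericity is needed. In that case $\dot R$ is a function of $(R,L,\Omega)$, so $R$ has order less than $r$, and Step 5 applies with \eqref{eq:conn} in place of \eqref{eq:J}. This is simply the ruled manifold criterion.

For $k=2$, (H2) is vacuous. Expanding $\lambda_1\wedge\lambda_2$ in $(\omega_1,\omega_3)$ shows that (H1) holds whenever $\eta\mapsto J$ has rank two somewhere. Take two uniform cylinders as links, as in \cite{wei}, mounted at the CoM of the base. Then $\tr J$ is a nonconstant function of $\eta_2$ alone, while $\eta_1$ rotates the arm's contribution to the traceless part of $J$, which is generically nonzero. So the rank is two. Such a planar AM with $N\le4$ is thus flat nowhere, for almost all link radii and base pitch inertias.

\emph{Omitting the position.} The state in \cite{source} does not include $c$. Theorem \ref{thm:main} holds for that state as well. One deletes $c$ from $z$, replaces $c$ by $p$ in the flat outputs, and leaves the proofs unchanged.

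\emph{Limitations.} The outputs in (b) are singular at rest, where $\lambda_1=0$. Those in (a) are singular when all rotor speeds are equal. Parts (a) and (b) therefore do not settle flatness at hover. The functions $v$ are first integrals of an explicit vector field. They do not depend on the trajectory, but we have no closed form for them. Part (c) leaves open whether exceptional designs below the threshold are flat. It concerns exact flatness, and does not preclude using the outputs of \cite{source} as an approximation when $J_r$ is small.

\section{Conclusion}

With the angular momentum of the rotors included, flatness of an aerial manipulator with at most four rotors depends on its arm. For generic planar designs and full-rank allocation, the exact threshold is four joints when the rotors can vary the pitch torque alone, and five joints otherwise, down to a single rotor. The lower bound holds for smooth flat outputs of every order. Its main tool, Lemma \ref{lem:bracket}, applies to any analytic system of the form \eqref{eq:ext}. The thresholds for spatial arms, and the existence of flat outputs that are regular at hover, remain open.

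\end{document}
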